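# Three Halves: The Cost of Simplifying a Time Series Through Its Own Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

Simplifications used to explain time series classifiers join selected data points by straight segments, whereas Segmented Least Squares may use any lines. We determine what this restriction costs in squared error. For every ε > 0, every evenly sampled univariate series of length n has a simplification with O_ε(k log(2n/k)) segments whose error is at most 3/2 + ε times that of the best fit by k free lines. Any fixed factor below 3/2 requires Ω(n) segments in the worst case, even for k = 1. For k ≥ 3 and n ≥ 6k the logarithm is also necessary. For evenly sampled series with d channels the threshold is exactly max{3/2, 5/3 − 1/(3d)}, and for arbitrary sampling times it is exactly 2. The constant hidden in O_ε is exponential in a power of 1/ε that depends on d. For evenly sampled series we also reach the factor 5/3 + ε with O(ε^(−3/2) k log(2n/k)) segments, independently of d.

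**Keywords**

Time Series, Simplification, Segmented Least Squares, Interpolation, Explainability

## 1. Introduction

A time series is easier to read when it is drawn with a few straight segments. Telle, Ferri and Håvardstun [1] use such simplifications to explain a Time Series Classifier (TSC), choosing one that balances squared error, number of segments and robustness. Their algorithm starts from Segmented Least Squares (SLS), but it requires the segments to be joined at original data points. The user then sees values that were really observed, and later experiments suggest that these often include points that matter to the classifier [2].

The dynamic program of SLS adapts readily to this requirement. We ask what the requirement does to the answer: *if k free lines fit a series well, how well can a short simplification through its own points fit it?*

Consider the series 1, 1, −2, 1, 1, −2, …. The horizontal line at 0 has error 2 per point, but it meets no data point. A long segment from 1 to 1 has error about 3 per point. So does a long segment between 1 and −2, and a segment from −2 to −2 is worse. Unless it keeps a constant fraction of the points, a simplification therefore loses a factor of about 3/2.

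We prove that this example is extremal for evenly sampled univariate series. With only a logarithmic factor more segments than SLS, a simplification comes arbitrarily close to 3/2 on every such series, whatever its outliers, trends or changes in variance. Theorem 5 gives the limiting worst-case factor in each setting, for budgets of K segments with k log(2n/k) ≪ K ≪ n and a fixed number of channels:

| Sampling | Channels | Exact factor |
|---|---|---|
| even | 1 or 2 | 3/2 |
| even | d ≥ 3 | 5/3 − 1/(3d) |
| arbitrary | any d | 2 |

The upper bounds combine a sharp inequality about segments between the points of a finite set with a way of finding stretches where the same values recur near both ends.

We first review related work and fix notation. We then prove the bound 5/3, the sharp upper bounds and the matching lower bounds. After that we apply the results to robust simplifications, and we end with open problems.

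## 2. Related Work

Fitting line segments by dynamic programming goes back to Bellman [3]. Aronov et al. [4] give algorithms for polylines with free vertices under summed errors. The comparison with SLS in [2] is experimental and concerns which points are retained.

For a single line, the cost of passing through data points is known. The volume sampling theorem of Dereziński and Warmuth [5] implies that some line through two points of a univariate series has at most 3 times the least squares error, and 3 is optimal. Applied to each piece of an SLS fit, this gives a factor 3 with *disconnected* segments. Hanneke et al. [6] show that the average of m well-chosen real data values loses at most a factor 2m/(2m−1) against the mean, which is also optimal. Our Lemma 3 starts from their variance-preserving form of Carathéodory's theorem. Neither result controls the segments needed to join the pieces.

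For joined segments, the comparisons we know of use other assumptions. Under the Fréchet distance, restricting vertices to input points costs a constant factor in error and no extra vertices [7]. For a twice continuously differentiable function on a short interval, interpolating the endpoints asymptotically costs a factor 6 in squared error [8]. We know of no earlier worst-case bound for joined segments under summed squared error on arbitrary data.

Three of our tools are classical: the Hardy–Littlewood maximal inequality, the shift-averaged Fourier error kernel of interpolation [9], and the pigeonhole argument over scales used in regularity lemmas [10].

## 3. Standard definitions

A time series $ts$ consists of $n\ge2$ points $(x_i,y_i)$ with $x_1<\dots<x_n$ and $y_i\in\mathbb R^d$. It is *evenly sampled* if $x_i=i$. We write $|\cdot|$ for the Euclidean norm and for cardinality, and $\log$ for the base 2 logarithm.

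As in [1], a *simplification* with $K\ge1$ segments selects $K+1$ points, joins consecutive ones by segments, and extends the first and last segments to $x_1$ and $x_n$. If its value at $x_i$ is $s_i$, its error is $\sum_i|y_i-s_i|^2$.

For $1\le k\le n$, let $SLS_k$ be the least error obtained by dividing the indices into at most $k$ intervals, called *pieces*, and fitting an arbitrary affine function on each.

**Definition 1.** *For fixed $d$, let $price(n,k,K)$ be the infimum of all $c\ge0$ such that every evenly sampled series of length $n$ has a simplification with at most $K$ segments and error at most $c\cdot SLS_k$. Define $price^*(n,k,K)$ in the same way over arbitrary sampling times. Put*

$$\tau_d=\max\Big\{\frac32,\ \frac53-\frac1{3d}\Big\},\qquad c_d=\tau_d-1 .$$

## 4. The Cost of Selecting Original Points

Interpolation reproduces affine functions. Within a piece of an SLS fit we may therefore subtract the fitted line and work with the residuals $r_i$. For an index set $I$, write $W(I)=\sum_{i\in I}|r_i|^2$.

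### 4.1. From pieces to blocks

We first cut each piece at points near which the residuals are not unusually large.

**Definition 2.** *A block of scale $\sigma$ is a run of $L\ge2$ consecutive points, with residuals $r_1,\dots,r_L$, in which every prefix and every suffix has mean square at most $\sigma^2$. Put $W^\circ=\sum_{1<i<L}|r_i|^2$. A selection is a set of points of the block containing both ends. Its error is the error of interpolating the residuals through these points.*

**Lemma 1.** *Suppose that every block on consecutive sampling times of $ts$ has a selection with at most $C$ points and error at most $\tau W^\circ+\eta L\sigma^2$. Then $ts$ has a simplification with at most $2Ck\log(2n/k)$ segments and error at most $(\tau+144\eta)\,SLS_k$.*

**Proof 1.** Splitting a piece never increases the error, so take an optimal fit with exactly $k$ pieces. We select both ends of every piece, so the pieces can be treated separately. Consider a piece with indices $1,\dots,N$, where $N\ge2$, and with error $W$.

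Let $j\ge1$ be least with $2^{j+1}\ge N$, so that $j\le\log N$. Take the windows $\{i:2^{t-1}<i\le2^t\}$ for $0\le t<j$, together with their mirror images under $i\mapsto N+1-i$. These $2j$ windows are disjoint, and the outermost are $\{1\}$ and $\{N\}$. For a window $A$, let $A^*$ be the smallest interval containing $A$ and its neighbouring windows. Then $|A^*|\le8|A|$, and each index lies in at most three of the intervals $A^*$.

Put $\lambda_A=3W(A^*)/|A|$, and call a subinterval of $A^*$ *heavy* if its mean square exceeds $\lambda_A$. There is none if $\lambda_A=0$. Otherwise, a minimal family of heavy intervals with the same union as all of them covers each index at most twice. That union therefore has at most $2W(A^*)/\lambda_A<|A|$ indices. In either case we can choose an *anchor* in $A$ that lies in no heavy interval.

The run between the anchors of neighbouring windows $A,B$, ends included, lies in $A^*\cap B^*$. It is a block with $\sigma^2=\max(\lambda_A,\lambda_B)$, and

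$$L\sigma^2\le24\big(W(A^*)+W(B^*)\big).$$

Summing over the blocks gives $\sum L\sigma^2\le144W$, and clearly $\sum W^\circ\le W$. Applying the hypothesis to each block gives error at most $(\tau+144\eta)W$ on the piece. It uses at most $2C\log(2N)$ points, a bound that also holds for $N=1$. Concavity of the logarithm bounds the total over all pieces. □

### 4.2. A first bound: Random grids

A regular grid can resonate with a periodic series. Choosing its spacing at random prevents this.

**Lemma 2.** *Let $r:\mathbb Z\to\mathbb R^d$ have finite support and let $m\ge1$ be an integer. Put $\ell=m+\xi-\xi'$, with $\xi,\xi'$ independent and uniform on $\{1,\dots,m\}$. Interpolating $r$ on a uniformly shifted integer grid of spacing $\ell$ has expected error at most $\frac53\sum_i|r_i|^2$.*

**Proof 2.** Given $\ell$, the distance $j$ from an index back to the grid is uniform on $\{0,\dots,\ell-1\}$. By Parseval's identity, the expected error given $\ell$ is $\frac1{2\pi}\int_{-\pi}^{\pi}M_\ell(\omega)|\hat r(\omega)|^2d\omega$, where

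$$M_\ell(\omega)=\frac1\ell\sum_{j=0}^{\ell-1}\Big|1-\Big(1-\frac j\ell\Big)e^{-\mathrm i\omega j}-\frac j\ell e^{\mathrm i\omega(\ell-j)}\Big|^2 .$$

By symmetry assume $0<\omega\le\pi$. Put $z=\sin^2(\omega/2)$ and $g_\ell=1-\cos\omega\ell$. Expand the square and use

$$\frac1\ell\sum_{j=0}^{\ell-1}\frac j\ell\Big(1-\frac j\ell\Big)=\frac{\ell^2-1}{6\ell^2},\qquad \sum_{|j|<\ell}\Big(1-\frac{|j|}\ell\Big)\cos\omega j=\frac{g_\ell}{2\ell z}.$$

Since $z\le1$, this gives

$$M_\ell(\omega)=2-g_\ell\Big(\frac{\ell^2-1}{3\ell^2}+\frac1{\ell^2z}\Big)\le\frac53+\frac13\Big(\cos\omega\ell-\frac{2g_\ell}{\ell^2z}\Big).$$

It remains to show that $\kappa:=\mathbb E\cos\omega\ell$ is at most $\mathbb E[2g_\ell/(\ell^2z)]$. We have $1\le\ell<2m$ and

$$\kappa=\frac{\cos m\omega\,(1-\cos m\omega)}{2m^2z}\le\frac1{8m^2z}.$$

If $m^2z>1/4$, then $\kappa<1/2$, and so $\mathbb E[2g_\ell/(\ell^2z)]\ge(1-\kappa)/(2m^2z)\ge\kappa$.

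If $m^2z\le1/4$, then $\omega/\pi\le\sqrt z\le1/(2m)$, and so $\ell\omega/2\le\pi/2$. Hence $g_\ell\ge2\ell^2\omega^2/\pi^2\ge8\ell^2z/\pi^2$, which gives $2g_\ell/(\ell^2z)>1\ge\kappa$. □

**Theorem 1.** *For $0<\varepsilon\le1$, every evenly sampled series has a simplification with $O(\varepsilon^{-3/2}k\log(2n/k))$ segments and error at most $(5/3+\varepsilon)\,SLS_k$. The hidden constant is absolute, and in particular independent of $d$.*

**Proof 3.** Fix $0<\delta\le1/2$ and a block. If $L<1/\delta$, select every point. Otherwise put $m=\lfloor\delta L\rfloor\ge\delta L/2$. Select both ends of the block and all its points on the grid of Lemma 2, noting that $\ell<L$.

Apply Lemma 2 to the residuals extended by zero. Between the first and last grid points of the block, the expected error is at most $\frac53(W^\circ+2\sigma^2)$, where $\sigma^2\le\delta L\sigma^2$.

Given $\ell$, the first grid point $a$ is uniform on $\{1,\dots,\ell\}$. The error before it is at most

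$$2\sum_{i\le\ell}|r_i|^2+2\ell|r_1|^2+2\ell|r_a|^2 .$$

By the prefix condition this has expectation at most $6\ell\sigma^2\le12\delta L\sigma^2$. The other end is symmetric. The total expected error is thus $\frac53W^\circ+O(\delta)L\sigma^2$.

Since $\Pr[\ell=j]=j/m^2$ for $1\le j\le m$, we have $\Pr[\ell\le\sqrt\delta\,m]\le\delta$. Conditioning on $\ell>\sqrt\delta\,m$ multiplies the expected error by at most $1+2\delta$. As $W^\circ\le L\sigma^2$, the bound keeps its form. Some outcome therefore satisfies it with $O(\delta^{-3/2})$ points. Apply Lemma 1 with $\delta$ a small multiple of $\varepsilon$. □

### 4.3. The sharp bound: Choosing points by value

To improve on $5/3$ we choose endpoints according to their values. The mean square of a segment from $u$ to $w$ is

$$Q(u,w)=\frac{|u|^2+\langle u,w\rangle+|w|^2}3=\Big|\frac{u+w}2\Big|^2+\frac{|w-u|^2}{12}.$$

**Lemma 3.** *Every nonempty finite multiset in $\mathbb R^d$ with mean $0$ and mean square $v$ contains values $u,w$, possibly equal, with $Q(u,w)\le c_dv$.*

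**Proof 4.** Among the probability distributions on the multiset with mean $0$, minimize the mean square. This linear program has $d+1$ equality constraints. It therefore has an optimum with positive weights $p_1,\dots,p_m$ on values $u_1,\dots,u_m$, where $m\le d+1$, and the optimal value is at most $v$. If that value is zero, take $u=w=0$. Otherwise rescale so that it is $1$.

Put $c=\min_{i,j}Q(u_i,u_j)$ and $e_i=|u_i|^2=Q(u_i,u_i)\ge c$. We are done if $c\le1/2$, so assume $c>1/2$. For $j\ne i$ we have $\langle u_i,u_j\rangle\ge3c-e_i-e_j$, while $\langle u_i,u_i\rangle=3c-2e_i+3(e_i-c)$. Therefore

$$0=\sum_jp_j\langle u_i,u_j\rangle\ge3c-e_i-1+3p_i(e_i-c).$$

This says that $(e_i-c)(1-3p_i)\ge2c-1>0$. Hence every $p_i<1/3$, and $m\ge4$. By convexity of $p/(1-3p)$,

$$1-c=\sum_ip_i(e_i-c)\ge(2c-1)\sum_i\frac{p_i}{1-3p_i}\ge(2c-1)\frac m{m-3}.$$

Rearranging gives $c\le\frac23-\frac1{3(m-1)}\le c_d$. □

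Lemma 3 says nothing about *where* its two values occur. They might be adjacent, and then the segment between them covers nothing. The next lemma finds a scale at which approximate copies of both values occur near both ends of almost every cell.

**Lemma 4.** *For $0<\delta\le1/2$, every evenly sampled block has a selection with at most $\exp((2/\delta)^{O(d)})$ points and error at most $\tau_dW^\circ+30\delta L\sigma^2$. For arbitrary sampling times the same holds with $2$ in place of $\tau_d$.*

**Proof 5.** The case $\sigma=0$ is trivial, so rescale to $\sigma=1$.

*Step 1: Setting outliers aside.* We find $R$ with $1\le R\le(2/\delta)^{O(1)}$ such that the set $O=\{i:|r_i|>R\}$ satisfies

$$R^2|O|\le W(O)/24+\delta L.\tag{1}$$

Put $O_j=\{i:|r_i|>2^j\}$, $t_j=4^j|O_j|$ and $U_j=\sum_{l\ge j}t_l$. Summing a geometric series for each point gives $U_j\le\frac43W(O_j)\le\frac43L$.

If (1) fails for $R=2^j$, then $t_j>U_j/32+\delta L$, and so $U_{j+1}<\frac{31}{32}U_j$. If it failed for every $0\le j\le J=\lceil32\ln(2/\delta)\rceil$, we would get $\delta L<U_J\le\frac43e^{-J/32}L<\delta L$, a contradiction.

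Call the points of $O$ *outliers* and the others *inliers*. Both ends of the block are inliers, and we will select only inliers. The interpolant $s$ then satisfies $|s_i|\le R$ everywhere. An inlier costs at most $4R^2$, and an outlier costs at most $(|r_i|+R)^2\le\frac54|r_i|^2+5R^2$.

*Step 2: Choosing a scale.* Partition the ball of radius $R$ into $M\le(1+4R^2/\delta)^d$ *bins* of diameter at most $\delta/R$. Put

$$T=\lceil R^2/\delta\rceil,\qquad D=\lceil MTR^2/\delta\rceil .$$

Take the longest initial run of interior points whose length is a multiple of $T^D$. Fewer than $T^D$ interior points remain. Select all inliers among them, so that these cost nothing. If the run is empty, go to Step 4.

For $0\le j\le D$, divide the run into $T^j$ equal *cells* of level $j$. Each cell of level $j<D$ has $T$ children. A cell *meets* a bin if one of its inliers has its residual in that bin. Let $f_j$ be the average number of bins met by a cell of level $j$. Since $M\ge f_0\ge\dots\ge f_D\ge0$, some $j<D$ has $f_j-f_{j+1}\le M/D$. Fix this level.

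Call a cell *regular* if each of its children meets every bin that the cell meets. In an irregular cell the children meet, on average, at least $1/T$ fewer bins than the cell. The fraction of irregular cells is therefore at most $TM/D\le\delta/R^2$. We select nothing in these cells, and their inliers cost at most $4\delta L$ in total.

*Step 3: One segment per regular cell.* Number the points of a regular cell $1,\dots,b$. Let $G$ be its set of inliers and put $g=|G|$. If $g=0$, select nothing. Otherwise let the residuals on $G$ have mean $\mu$, and put $v=\frac1g\sum_{t\in G}|r_t-\mu|^2$. Then $gv\le W(G)$ and $v\le R^2$.

Suppose first that the sampling is even. Lemma 3 gives residuals $u,w$ from $G$ with $Q(u-\mu,w-\mu)\le c_dv$. Put $\lambda_t=(t-\frac12)/b$ and consider the two lines

$$z^\pm_t=\frac{u+w}2\pm\Big(\lambda_t-\frac12\Big)(w-u).$$

Averaging over the two signs cancels the correlation between the residuals and the slope. Since $\sum_{t=1}^b(\lambda_t-\frac12)^2\le b/12$, the average of their errors on $G$ is at most

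$$gv+g\Big|\frac{u+w}2-\mu\Big|^2+\frac b{12}|w-u|^2\le gv+bc_dv\le\tau_dW(G)+(b-g)R^2.\tag{2}$$

After exchanging $u$ and $w$ if necessary, the line $z=z^+$ satisfies this bound.

By regularity, the first child has an inlier $p$ in the bin of $u$, and the last child has an inlier $q$ in the bin of $w$. Select $p$ and $q$. The affine function $(t-p)/(q-p)-\lambda_t$ has absolute value at most $1/T$ at $t=p$ and at $t=q$, hence on all of $[p,q]$. On this interval,

$$|s_t-z_t|\le\delta/R+2R/T\le3\delta/R .$$

All of $r_t,s_t,z_t$ have norm at most $R$ at an inlier. Each inlier in $[p,q]$ therefore costs at most $12\delta$ more under $s$ than under $z$. At most $2b/T$ inliers lie outside $[p,q]$, and together they cost at most $8\delta b$. The inliers of the cell thus cost at most

$$\tau_dW(G)+(b-g)R^2+20\delta b.\tag{3}$$

For arbitrary sampling, let $u=w$ be the residual from $G$ nearest to $\mu$, and let $z$ be constant and equal to $u$. Its error on $G$ is $gv+g|u-\mu|^2\le2W(G)$. Select $p,q$ as before. Whatever the sampling times, $|s_t-u|\le\delta/R$ on $[p,q]$, so (3) holds with $2$ in place of $\tau_d$.

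*Step 4: Adding up.* Let $\tau$ be $\tau_d$ or $2$, as appropriate. The numbers $b-g$ sum to at most $|O|$, so the total error is at most

$$\tau\big(W^\circ-W(O)\big)+\frac54W(O)+6R^2|O|+24\delta L .$$

By (1) and $\tau\ge3/2$, this is at most $\tau W^\circ+30\delta L$. We selected at most $2+3T^D=\exp((2/\delta)^{O(d)})$ points. □

**Theorem 2.** *For $0<\varepsilon\le1$ there is $C(\varepsilon,d)\le\exp((2/\varepsilon)^{O(d)})$ such that every series has a simplification with at most $C(\varepsilon,d)\,k\log(2n/k)$ segments and error at most $(2+\varepsilon)\,SLS_k$. For evenly sampled series the factor $2+\varepsilon$ improves to $\tau_d+\varepsilon$.*

**Proof 6.** Combine Lemmas 1 and 4 with $\delta=\varepsilon/(30\cdot144)$. □

### 4.4. Lower bounds

The simplifications above never extend their end segments. The lower bounds allow extension, so this freedom does not change the thresholds.

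**Theorem 3.** *Let $n\ge2$ and $d\ge1$.*

*(a) There is an evenly sampled series with $SLS_1\le n$ for which every simplification with $K$ segments has error at least $\tau_dn-C_dK$. Here $C_d>0$ depends only on $d$.*

*(b) There is a univariate series with $SLS_1\le n$ for which every simplification with $K$ segments has error at least $2n-2K-3$.*

**Proof 7.** (a) For $d\le2$, repeat the pattern $(1,1,-2)/\sqrt2$ in the first channel. For $d\ge3$, cycle through $d+1$ unit vectors with pairwise inner products $-1/d$.

In both cases $n-1\le\sum_i|y_i|^2\le n$, so $SLS_1\le n$. Any two values $u,w$ of the series, possibly equal, satisfy

$$|u|\le2,\qquad Q(u,w)\ge c_d,\qquad\langle u,u-w\rangle\ge0 .$$

Every sum of consecutive values has norm at most $B=d+1$. Summation by parts therefore bounds $|\sum\langle y_i,s_i\rangle|$ over an interval by $B$ times the sum of two terms: the norm of $s$ at one end, and the total variation of $s$.

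Let the selected indices be $a_0<\dots<a_K$. We bound $\sum_i(|s_i|^2-2\langle y_i,s_i\rangle)$ from below. On $[a_0,a_K]$, the function $|s|^2$ is convex between consecutive integers, so

$$\sum_{i=a_0}^{a_K}|s_i|^2\ge\int_{a_0}^{a_K}|s|^2\ge c_d(a_K-a_0).$$

On the same interval, $|\sum\langle y_i,s_i\rangle|\le B(2+4K)$.

An extension over $m\ge1$ points takes the values $u+t\Delta$ for $1\le t\le m$. Here $u$ is the outermost selected value and $\langle u,\Delta\rangle\ge0$. Since $|u|^2\ge c_d$, the extension contributes at least

$$c_dm+\frac{m^3|\Delta|^2}3-2B(2+m|\Delta|)\ge c_dm-4B-3B^2 .$$

The three lengths sum to $n-1$. Adding $\sum_i|y_i|^2$ gives error at least $\tau_d(n-1)-O(BK+B^2)$, which proves (a).

(b) Take $y_i=(-1)^i$ and $x_i=X^i$, so that $SLS_1\le n$. Fix selected indices $a_0<\dots<a_K$ and let $X\to\infty$. On the segment through consecutive selected indices $a<b$, we have $s_i\to y_a$ for every $i<b$ that the segment covers, including the left extension. To the right of $a_K$, the simplification is either constant or tends to infinity in absolute value.

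Thus either the error tends to infinity, or $s$ converges to a sequence that is constantly $1$ or constantly $-1$ on each of $K+1$ runs. A run of length $l$ then costs at least $2(l-1)$, for a total of at least $2(n-K-1)$. There are finitely many selections, so one large $X$ works for all of them. □

The number of segments in Theorem 2 also has the right dependence on $n$ and $k$.

**Theorem 4.** *Let $c\ge1$, $k\ge3$ and $n\ge6k$, and put $m=\lfloor n/(2k)\rfloor$. There is an evenly sampled univariate series for which every simplification with error at most $c\cdot SLS_k$ has at least $(k-2)\ln m/\ln(320c)$ segments.*

**Proof 8.** Use a first piece of 2 points, then $k-2$ *long* pieces of $2m$ points each, then a last piece with the remaining points. On piece number $j$, set $y_i=jH+r_i$. Let $r_i=0$ on the two outer pieces. On a long piece, let $r_i=t^{-1/2}$ at the $t$-th point from the nearer end. There are $q=2(k-2)$ halves of long pieces, and $SLS_k\le q(1+\ln m)\le2q\ln m$.

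A simplification has second difference zero at every unselected index other than $1$ and $n$. The data have second difference at least $H-2$ in absolute value on either side of a jump. Omitting such a point costs at least $(H-2)^2/6$, by Cauchy–Schwarz. For large $H$, a simplification with $K$ segments and error at most $c\cdot SLS_k$ must therefore select all these points. In particular it selects index 2, so at most $K$ of its points lie in long pieces.

Number a half from the end of its piece. Let its selected positions be $1=a_1<\dots<a_l\le m$, and put $a_{l+1}=m+1$. Consider consecutive terms $a<b$ with $b\ge64a$. At least $b/5$ positions $t$ satisfy $b/4\le t\le b/2$.

The next selected point after $a$ lies in the same piece, at position at least $b$, and has positive residual. At each such $t$, the interpolated residual is therefore at least $1/(2\sqrt a)$. The true residual is at most $2/\sqrt b\le1/(4\sqrt a)$. The error between $a$ and $b$ is thus at least $b/(80a)$.

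Put $A=320c$. For *all* consecutive terms $a<b$, the error between them is at least $\frac A{80}\ln\frac b{Aa}$. This is trivial when $b\le Aa$, and otherwise follows from $\ln x\le x$. Summing over all terms and all halves gives

$$2cq\ln m\ge c\cdot SLS_k\ge4c\,(q\ln m-K\ln A).$$

Hence $K\ge q\ln m/(2\ln A)$, as claimed. □

**Theorem 5.** *Fix $d$, and let $n,k,K$ vary so that $K/(k\log(2n/k))\to\infty$ and $K/n\to0$. Then*

$$price(n,k,K)\to\max\Big\{\frac32,\ \frac53-\frac1{3d}\Big\},\qquad price^*(n,k,K)\to2 .$$

*If instead $k\ge3$, $n\ge6k$ and $K/(k\log(2n/k))\to0$, both prices tend to infinity.*

**Proof 9.** Theorem 2 gives the upper bounds. Theorem 3 and $SLS_k\le SLS_1$ give the lower bounds. The last statement follows from Theorem 4, applied to each fixed $c$. Univariate examples extend to $d$ channels by padding with zeros. □

## 5. Consequences for robust simplifications

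We return to evenly sampled univariate series and a binary TSC $h$. In [1], an optimal robust simplification minimizes

$$\alpha\cdot err+\beta\cdot K+\gamma\cdot frag$$

over the simplifications in the same class as $ts$, for nonnegative weights $\alpha,\beta,\gamma$. The fragility $frag$ is the fraction of perturbations that fall in the other class. A perturbation moves each vertex of the drawn polyline, including its two ends, vertically by at most a given amount $\eta$.

The first stage of the algorithm in [1] ignores $h$ and minimizes $\alpha\cdot err+\beta\cdot K$. By Theorem 2, the minimum it finds is at most

$$\alpha\Big(\frac32+\varepsilon\Big)SLS_k+\beta\,C(\varepsilon,1)\,k\log(2n/k)\tag{4}$$

for every $k$ and every $0<\varepsilon\le1$. The existing dynamic program thus obtains this guarantee without any change. The same threshold determines when a certified radius of the classifier guarantees a short robust explanation.

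**Corollary 1.** *Suppose that $h$ is constant on the closed Euclidean ball of radius $\varrho$ around $ts$, and that for some $k$ and $0<\varepsilon\le1$,*

$$\sqrt{(3/2+\varepsilon)\,SLS_k}+\eta\sqrt n\le\varrho .$$

*Then some simplification with $O_\varepsilon(k\log(2n/k))$ segments is in the class of $ts$ and has $frag=0$. The optimal robust simplification has cost at most (4), for every $\gamma$.*

*Conversely, for each fixed $1\le c<3/2$ and every $n\ge2$, there are $ts$ and $h$ with the following properties. The classifier $h$ is constant on a ball of radius at least $\sqrt{c\cdot SLS_1}$ around $ts$, but every simplification in the class of $ts$ has $\Omega(n)$ segments.*

**Proof 10.** A perturbation changes each value by at most $\eta$, so it moves the simplification by at most $\eta\sqrt n$. The simplification of Theorem 2 and all its perturbations therefore lie in the ball.

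For the converse, take the series of Theorem 3(a) with $d=1$. Let $h$ be the indicator of the closed ball of radius $\sqrt{cn}$ around it. A simplification in this ball has $K\ge(3/2-c)n/C_1$. □

In the converse example, the least squares line is classified like $ts$, although no short simplification through the data is.

## 6. Conclusions and Future Work

We have determined the worst-case cost of joining segments at original data points, for budgets between $k\log(2n/k)$ and $n$ in order of magnitude. For evenly sampled univariate series it is a factor $3/2$ in squared error. With more channels it rises towards $5/3$, and with arbitrary sampling times it is $2$.

These results are asymptotic. The constant in Theorem 2 is far too large to give information about series as short as those studied in [1], and we have not measured the ratio on benchmark data. The main open problem is whether $3/2+\varepsilon$ can be reached with polynomial dependence on $1/\varepsilon$, as $5/3+\varepsilon$ can. It would also be interesting to find the exact price when $K$ is a fixed fraction of $n$, and the thresholds for other error measures.
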